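\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{hyperref, amsmath, amssymb, amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Low-rankness beyond rectangles for image classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

Huang derived efficient network representations for classifiers of $n\times n$ images from a low-rank condition: reshaped into a matrix across any rectangle, the classifier has rank polynomial in the perimeter. We determine what this condition implies for every other region, up to a polylogarithmic factor in the exponent. The relevant quantity is the number $g$ of grid lines on which the boundary of the region lies. The rank is at most $2^{O(g\log^2n)}$, and it can be $2^{\Omega(g)}$. Since $g<2n$, no region obeys a volume law. Consequently, however the pixels are scrambled, the classifier has an exact representation with $2^{O(n\log^2n)}$ channels, and $2^{\Omega(n\log n)}$ channels can be necessary. The main ingredient is a new inequality, which bounds the exact rank across an arbitrary subset of an array in terms of the ranks across its rows and columns.

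\end{abstract}

\section{Introduction}

A network for images is wired according to the geometry of the picture, so that nearby pixels are combined first. How much is lost if the wiring ignores this geometry, for example because a fixed permutation scrambles the pixels before the network sees them? We study this question in the model of Huang \cite{Hua17}.

Let $f$ be a real function on the set of black-and-white $n\times n$ images, such as the indicator function of a label. A region is any set $X$ of pixels. Let $F_X$ be the matrix of values of $f$, with rows indexed by the configuration of $X$ and columns by that of the complement $\bar X$. Ref. \cite{Hua17} argues that, in many classification problems, $\rank F_A$ is polynomial in the perimeter of $A$ whenever $A$ is a rectangle. This yields a small network, because each node of the standard architecture sees a rectangle.

In a scrambled image, a node sees an arbitrary region. We therefore ask what low rank on rectangles implies about $\rank F_X$ for general $X$. One might expect it to imply almost nothing. A typical region has a boundary of length $\Theta(n^2)$. By counting, any expression that builds it from rectangles by unions, intersections, and symmetric differences uses $\Omega(n^2/\log n)$ of them.

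In this paper, we show that $\log\rank F_X=O(n\log^2n)$ for every $X$, which is roughly the square root of the trivial bound. For each individual region, we find the largest possible value of $\log\rank F_X$ within a factor of $O(\log^2n)$. If rectangles have bounded rank, we find it within a constant factor. All results concern exact ranks and exact representations.

\section{Assumptions} \label{s2}

In this section, we state our only assumption and introduce the geometric quantity that governs the answer. Logarithms are to base $2$, and $[k]=\{1,2,\ldots,k\}$. We write $|\partial A|$ for the perimeter of a rectangle $A$, and we take $f\ne0$ throughout.

\begin{assumption}[the conclusion of Corollary 1 in \cite{Hua17}] \label{a1}
For every rectangle $A$,
\begin{equation}
\rank F_A\le\poly|\partial A|.
\end{equation}
\end{assumption}

Ref. \cite{Hua17} motivates this by two \emph{row conditions}. First, each row takes only $\poly n$ configurations among the labeled images. Second, once a row is fixed, the rank between the parts above and below it is $O(1)$. The first condition leaves only $n^{O(n)}$ labeled images, which bounds every rank for a trivial reason. We assume neither condition. Assumption \ref{a1} allows dense functions, such as any function of the number of black pixels, and it is preserved by the sum and the product of two functions.

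There are $2(n-1)$ grid lines, each running between two consecutive rows or two consecutive columns. Let $g(X)$ be the number of grid lines that pass between some pixel of $X$ and an adjacent pixel of $\bar X$. Each line is counted once, no matter how much of the boundary lies on it. Thus $g\le4$ for a rectangle, $g$ is proportional to the radius for a disk, and $g<2n$ for every region.

Our examples have the following form. Given a set $P$ of disjoint pairs of pixels, let $f_P(x)=1$ if the two pixels of each pair agree and all unpaired pixels are white, and let $f_P(x)=0$ otherwise. For this function,
\begin{equation} \label{pair}
\log\rank F_X=\text{the number of pairs in $P$ with exactly one pixel in $X$}.
\end{equation}

More generally, let $u$ be a function of finitely many variables, each with a finite range. For a set $A$ of variables, $\rank_Au$ denotes the rank of $u$ reshaped across $A$, so that $\rank_Xf=\rank F_X$. It is subadditive in $u$, and it does not increase when some variables are fixed. For disjoint $A$ and $B$, we have $\rank_{A\cup B}u\le\rank_Au\cdot\rank_Bu$.

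\section{Low-rankness}

In this section, we state the rank inequality and apply it to general regions. The inequality is proved in Sec. \ref{s4}.

\begin{theorem} \label{t1}
Let $f$ be a function of an $m\times k$ array of variables with arbitrary finite ranges. Suppose that $\rank_{\{i\}\times[k]}f\le r$ for every row $i$, where $r\ge2$. Let
\begin{equation}
s=\E_J\log\rank_{[m]\times J}f,
\end{equation}
where $J$ is a uniformly random subset of $[k]$. Then every $X\subseteq[m]\times[k]$ satisfies
\begin{equation} \label{main}
\log\rank_Xf\le(48s+123m\log r)\log r.
\end{equation}
In particular, if the rank across every column is also at most $r$, then $s\le(k/2)\log r$ and
\begin{equation} \label{rc}
\log\rank_Xf\le123(m+k)\log^2r.
\end{equation}
\end{theorem}

Thus $m+k$ ranks control all $2^{mk}$ of them, with an exponent that grows like $m+k$ rather than $mk$. We have not optimized the constants.

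\begin{theorem} \label{t2}
Let $X$ be a region with $X,\bar X\ne\emptyset$, and let $B$ be the smallest rectangle containing $X$.

(i) If $\rank F_A\le r$ for all rectangles $A\subseteq B$, where $r\ge2$, then $\log\rank F_X=O(g(X)\log^2r)$. In particular, Assumption \ref{a1} implies
\begin{equation}
\rank F_X=2^{O(g(X)\log^2|\partial B|)}.
\end{equation}

(ii) There is a $\{0,1\}$-valued function with $\rank F_A\le16$ for all rectangles $A$ and
\begin{equation}
\rank F_X\ge2^{g(X)/4}.
\end{equation}
\end{theorem}

\begin{proof}
(i) Choose a basis of the column space of $F_B$ from among its columns. This writes $f$ as a sum of at most $r$ terms $f_h(x_B)f'_h(x_{\bar B})$, where each $f_h$ is obtained from $f$ by fixing the pixels outside $B$. Hence $\rank_Xf\le\sum_h\rank_Xf_h$, and $\rank_Af_h\le r$ for all rectangles $A\subseteq B$.

Cut $B$ along the lines counted by $g(X)$. We obtain an $m\times k$ array of blocks with $m+k\le g(X)+2$. Adjacent pixels in the same block are both in $X$ or both in $\bar X$, so $X$ is a union of blocks. Regard the configuration of each block as one variable. The rows and columns of this array are rectangles, so Eq. (\ref{rc}) applies to each $f_h$. Therefore,
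\begin{equation}
\log\rank F_X\le\log r+123(g(X)+2)\log^2r,
\end{equation}
and the claim follows because $g(X)\ge1$.

(ii) For each line counted by $g(X)$, choose one pair of adjacent pixels across that line with exactly one pixel in $X$. Sort these pairs into four classes according to the direction of the line and the parity of its position. Pairs in the same class are disjoint. Let $P$ be the largest class, so that $|P|\ge g(X)/4$. The region $X$ splits every pair in $P$. A rectangle splits at most four, one for each of the lines that bound it. Now apply Eq. (\ref{pair}).
\end{proof}

The exponent stays nearly linear in the side length in higher dimensions, for instance for videos.

\begin{corollary}
Fix $d$. Let $f$ be a function of variables indexed by $[n]^d$, with rank at most $r\ge2$ across every slice on which one coordinate is constant. Then $\log\rank_Xf=O(n\log^dr)$ for every $X\subseteq[n]^d$.
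\end{corollary}

\begin{proof}
Let $s_e$ be the maximum of $\log\rank_Xf$ over sets $X$ whose membership depends only on the first $e$ coordinates. Then $s_1\le n\log r$. Group the variables into an array, with the row given by coordinate $e+1$ and the column by the first $e$ coordinates. Eq. (\ref{main}) gives $s_{e+1}\le(48s_e+123n\log r)\log r$.
\end{proof}

To see where Theorem \ref{t1} comes from, replace the logarithm of the rank by the entanglement entropy $S$ of the unit vector proportional to $f$. Strong subadditivity gives
\begin{gather}
S(\{i\}\times K)\le S(\{i\}\times J)+S(\{i\}\times(J\triangle K)), \label{e1}\\
\sum_iS(\{i\}\times J)\le S([m]\times J)+\sum_iS(\{i\}\times[k]). \label{e2}
\end{gather}
For any fixed $K$, the symmetric difference $J\triangle K$ is uniformly random. Average (\ref{e1}) over $J$, with $K$ equal to the $i$th row of $X$, and then sum over $i$ and use (\ref{e2}). This gives $S(X)\le2s+2m\log r$.

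An entropy bound does not bound the rank, and the analogue of (\ref{e2}) for ranks is false. For example, let $f(x)=\sum_iu(x_i)$, where $x_i$ is the $i$th row of the image and $u$ indicates that pixels $2j-1$ and $2j$ agree for all $j$. For typical $J$, the left-hand side becomes $\Theta(n^2)$ and the right-hand side $O(n)$.

We therefore work with the whole space of functions on each row. The difficulty is that the low-rank elements of this space depend on the cut. An element of low rank across $J$ need not have low rank across $J\triangle K$, so the analogue of (\ref{e1}) cannot be applied directly.

\section{Rank inequality} \label{s4}

In this section, we prove Theorem \ref{t1}. Lemma \ref{l1} expresses ranks through weights that add over the rows. We then replace the $2^k$ weights on each row by a single average weight. Lemmas \ref{l2} and \ref{l3} show that the average weight controls every cut of the row, and Lemma \ref{l4} shows that $f$ has small average weight.

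A \emph{weight} on a finite-dimensional vector space $V$ is a function obtained by assigning real numbers $w(e)$ to the vectors $e$ of a basis and setting
\begin{equation}
w\Big(\sum_ec_ee\Big)=\max\{w(e):c_e\ne0\},\qquad w(0)=-\infty.
\end{equation}
The sets $V^{w\le t}=\{v:w(v)\le t\}$ form a chain of subspaces, and they determine $w$. A basis is \emph{adapted} to a chain if each member of the chain is spanned by some of the basis vectors. The bases adapted to the chain $(V^{w\le t})_t$ are exactly those in which $w$ has the form above, and we call them adapted to $w$. We repeatedly use the standard fact that any two chains of subspaces have a common adapted basis.

A weight restricts to a weight on each subspace $W$. Let $\deg_wW$ be the sum of the weights of an adapted basis of $W$. If all nonzero vectors have nonnegative weight, then
\begin{equation}
\deg_wW=\int_0^\infty\big(\dim W-\dim(W\cap V^{w\le t})\big)\,dt.
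\end{equation}
Since $(W+W')\cap V^{w\le t}$ contains the sum of $W\cap V^{w\le t}$ and $W'\cap V^{w\le t}$, it follows that
\begin{equation} \label{sub}
\deg_w(W+W')+\deg_w(W\cap W')\le\deg_wW+\deg_wW'.
\end{equation}

Given weights $w_i$ on $V_i$, define the weight $\bigotimes_iw_i$ on $\bigotimes_iV_i$ by taking the product of adapted bases and adding the weights of the factors. Its value on any $v_1\otimes\cdots\otimes v_m$ is $\sum_iw_i(v_i)$. Its sublevel sets are spanned by such products, so it does not depend on the choice of bases.

Let $U$ be a space of matrices with $\dim U\le r$. The \emph{rank weight} $w$ on $U$ is defined by letting $U^{w\le t}$ be the span of the matrices in $U$ of rank at most $2^t$. Choosing matrices greedily in order of rank gives an adapted basis with $w(e)=\log\rank e$. Hence, for $u\ne0$,
\begin{equation} \label{wr}
0\le w(u)\le\log\rank u\le w(u)+\log r.
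\end{equation}

\begin{lemma} \label{l1}
Let $U_1,\ldots,U_m$ be spaces of matrices of dimension at most $r$, with rank weights $w_1,\ldots,w_m$. Let $T$ be a nonzero matrix in the Kronecker product $\bigotimes_iU_i$, and let $\omega=(\bigotimes_iw_i)(T)$. Then
\begin{equation}
2^\omega/(2r)^m\le\rank T\le r^m2^\omega.
\end{equation}
Moreover, there are matrices $L_i,M_i$ and positive integers $t_i$ such that
\begin{equation}
\Big(\bigotimes_iL_i\Big)T\Big(\bigotimes_iM_i\Big)=\bigotimes_iI_{t_i},\qquad\prod_it_i\ge2^\omega/(2r)^m,
\end{equation}
where $I_t$ is the $t\times t$ identity matrix.
\end{lemma}

\begin{proof}
Expand $T$ in the product of the greedy bases. There are at most $r^m$ terms, each of rank at most $2^\omega$, which proves the upper bound. It remains to construct $L_i$ and $M_i$, since they imply the lower bound.

Take a term $e_1\otimes\cdots\otimes e_m$ of weight $\omega$ with a nonzero coefficient. Put $R_i=\rank e_i$, so that $\prod_iR_i=2^\omega$. Let $\lambda_i(u)$ be the coefficient of $e_i$ in $u\in U_i$. By Eq. (\ref{wr}),
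\begin{equation} \label{lam}
\lambda_i(u)\ne0\quad\Longrightarrow\quad\rank u\ge R_i.
\end{equation}

Suppose that $R_i>r$, and set $t=t_i=\lceil R_i/r\rceil-1$. Then $t\ge R_i/(2r)$ and $tr<R_i$. For a matrix $M$ with columns $z_1,\ldots,z_t$, define a linear map on $U_i^t$ by
\begin{equation}
\Phi_M(u_1,\ldots,u_t)=u_1z_1+\cdots+u_tz_t.
\end{equation}
Choose $M=M_i$ to maximize the rank of $\Phi_M$. Then $\Phi_{M'}(\ker\Phi_M)\subseteq\im\Phi_M$ for every $M'$, since otherwise $\Phi_{M+\epsilon M'}=\Phi_M+\epsilon\Phi_{M'}$ would have larger rank for small $\epsilon\ne0$.

Let $(u_1,\ldots,u_t)\in\ker\Phi_M$. Taking $M'$ with a single nonzero column shows that $\im u_a\subseteq\im\Phi_M$ for each $a$. Thus $\rank u_a\le tr<R_i$, and $\lambda_i(u_a)=0$ by (\ref{lam}). The map $(u_a)_a\mapsto(\lambda_i(u_a))_a$ therefore vanishes on $\ker\Phi_M$, so it equals $L_i\Phi_M$ for some matrix $L_i$. In other words,
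\begin{equation}
L_iuM_i=\lambda_i(u)I_{t_i},\quad\forall u\in U_i.
\end{equation}

Apply these matrices on all factors with $R_i>r$. The result is a product of identity matrices and a matrix $T'$ on the remaining factors. We have $T'\ne0$, because $(\bigotimes_i\lambda_i)(T)\ne0$. On each remaining factor, set $t_i=1\ge R_i/r$, and let $L_i,M_i$ be unit vectors that together select a nonzero entry of $T'$. Rescaling $L_1$ completes the construction.
\end{proof}

The next lemma replaces (\ref{e1}). It allows two different functions to have low rank across the two cuts, and its bound is linear in the rank of their difference.

\begin{lemma} \label{l2}
Let $v,v'$ be functions of the same variables, with $\rank_Jv\le R$ and $\rank_{J'}v'\le R$, where $R\ge1$. For $K=J\triangle J'$,
\begin{equation}
\rank_Kv\le(2R)^6\max\{1,\rank_K(v-v')\}.
\end{equation}
\end{lemma}

\begin{proof}
Assume $v\ne0$. Let $a,b,c,d$ be the configurations of $J\cap J'$, $J\setminus J'$, $J'\setminus J$, and the remaining variables, respectively. Then $\rank_K$ is the rank with row index $(a,d)$ and column index $(b,c)$. In this shape, $v$ is a sum of at most $R$ Kronecker products of a matrix indexed by $(a,b)$ and a matrix indexed by $(d,c)$.

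By Lemma \ref{l1} with $m=2$, linear maps acting separately on the four indices turn $v$ into $\delta_{ab}\delta_{dc}$, where $a,b\in[t]$ and $c,d\in[t']$. Moreover, the original $v$ satisfies
\begin{equation} \label{tt}
\rank_Kv\le4R^4tt'.
\end{equation}
Apply the same maps to $v'$. They increase neither $\rank_{J'}v'$ nor $\rank_K(v-v')$. We may thus write the new $v'$ as $\sum_{h\le R}p_h(a,c)q_h(b,d)$. By the symmetry $a\leftrightarrow d$, $b\leftrightarrow c$, we may also assume $t\le t'$.

If $t'<2R$, then $tt'\le4R^2$. Otherwise, put $\ell=\min\{t,\lfloor t'/(2R)\rfloor\}\ge t/(4R)$. Let $Z\subseteq\mathbb R^{t'}$ be the orthogonal complement of the vectors $p_h(a,\cdot)$ with $h\le R$ and $a\le\ell$. Then $\dim Z\ge t'/2$. Keep only the rows and columns with $a,b\le\ell$. On $\mathbb R^\ell\otimes Z$, the matrix $v'$ vanishes and $v$ acts as the identity. Hence $\rank_K(v-v')\ge\ell t'/2\ge tt'/(8R)$.

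In both cases, $tt'\le8R^2\max\{1,\rank_K(v-v')\}$. Substituting this into (\ref{tt}) proves the lemma.
\end{proof}

We now define the average weight. Let $U$ be a space of functions of $k$ variables, with $\dim U\le r$ and $r\ge2$. Reshaping across $J\subseteq[k]$ makes $U$ a space of matrices, whose rank weight we denote by $w_J$. Put $\deg W=\E_J\deg_{w_J}W$. This function takes finitely many values and satisfies (\ref{sub}).

Start with $W_0=0$. As long as $W_{a-1}\ne U$, let
\begin{equation} \label{hn}
\mu_a=\min_{W\supsetneq W_{a-1}}\frac{\deg W-\deg W_{a-1}}{\dim W-\dim W_{a-1}},
\end{equation}
and let $W_a$ be a minimizer of the largest dimension. The resulting chain is known as the Harder--Narasimhan filtration \cite{FW94}. We have $0\le\mu_1<\mu_2<\cdots$, since $\mu_{a+1}\le\mu_a$ would contradict the choice of $W_a$. The vectors in $W_a\setminus W_{a-1}$ are said to have \emph{level} $a$. The \emph{average weight} $\bar w$ takes the value $\mu_a$ on them.

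\begin{lemma} \label{l3}
For every nonzero $u\in U$ and every $K\subseteq[k]$,
\begin{equation}
w_K(u)\le(48\bar w(u)+26\log r)\log r.
\end{equation}
\end{lemma}

\begin{proof}
We first show by induction on $a$ that every subspace $W'\subseteq W_a$ satisfies
\begin{equation} \label{quot}
\deg W_a-\deg W'\le\mu_a(\dim W_a-\dim W').
\end{equation}
By (\ref{sub}), the left-hand side is at most
\begin{equation}
\big(\deg W_a-\deg(W'+W_{a-1})\big)+\big(\deg W_{a-1}-\deg(W'\cap W_{a-1})\big).
\end{equation}
Each bracket is at most $\mu_a$ times the corresponding difference of dimensions. For the first bracket this follows from (\ref{hn}). The second vanishes if $a=1$, and otherwise we use the induction hypothesis and $\mu_{a-1}<\mu_a$. The two differences of dimensions add up to $\dim W_a-\dim W'$, which proves (\ref{quot}).

Let $u$ have level $a$, and write $W=W_a$ and $\mu=\mu_a$. For $t\ge0$, let $W^t=\{v\in W:w_K(v)\le t\}$ and $d(t)=\dim(W/W^t)$. We claim that
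\begin{equation} \label{half}
d(t+\Delta)\le d(t)/2,\qquad\Delta=24\mu+13\log r.
\end{equation}

Fix $t$, and put $d=d(t)$ and $D_J=\deg_{w_J}W-\deg_{w_J}W^t$. By (\ref{quot}), $\E_JD_J\le\mu d$. Since $J\triangle K$ is also uniformly random, there are sets $J$ and $J'=J\triangle K$ with $D_J+D_{J'}\le2\mu d$.

Take a basis of $W$ adapted to both $w_J$ and $W^t$. Its $d$ vectors outside $W^t$ give a basis of $W/W^t$, and their weights under $w_J$ sum to $D_J$. Do the same for $J'$. The weights of these $2d$ vectors are nonnegative and sum to at most $2\mu d$, so at most $d/2$ of them exceed $4\mu$. Discard those vectors. Let $Q$ and $Q'$ be the spans of the remaining vectors from the first and the second list, respectively. The images of $Q$ and $Q'$ in $W/W^t$ have dimensions summing to at least $3d/2$. They therefore intersect in dimension at least $d/2$.

Each class in the intersection has representatives $v\in Q$ and $v'\in Q'$ with $v-v'\in W^t$. By Eq. (\ref{wr}),
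\begin{equation}
\rank_Jv\le r2^{4\mu},\qquad\rank_{J'}v'\le r2^{4\mu},\qquad\rank_K(v-v')\le r2^t.
\end{equation}
Lemma \ref{l2} gives
\begin{equation}
w_K(v)\le6(1+\log r+4\mu)+\log r+t\le t+\Delta.
\end{equation}
Thus the intersection lies in $W^{t+\Delta}/W^t$, which proves (\ref{half}).

Since $d(0)\le r$, applying (\ref{half}) a total of $\lfloor\log r\rfloor+1\le2\log r$ times reduces the dimension to zero. Hence $w_K\le2\Delta\log r$ on all of $W$.
\end{proof}

The last lemma is a case of the tensor product theorem of Faltings and W\"ustholz \cite{FW94}. For completeness we prove it, following the optimal filtration method of Kempf \cite{Kem78} as applied by Totaro \cite{Tot96}.

\begin{lemma} \label{l4}
Let $U_1,\ldots,U_m$ be spaces as above, with rank weights $w_{i,J}$ and average weights $\bar w_i$. Every nonzero $f\in\bigotimes_iU_i$ satisfies
\begin{equation}
\Big(\bigotimes_i\bar w_i\Big)(f)\le\E_J\Big(\bigotimes_iw_{i,J}\Big)(f).
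\end{equation}
\end{lemma}

\begin{proof}
We first reduce to a single level in each factor. Let $W_{i,a}$ and $\mu_{i,a}$ be the data (\ref{hn}) for $U_i$. Expand $f$ in bases adapted to the $\bar w_i$, and take a term of maximum weight. Let $a_i$ be the level of its $i$th factor, and put $V_i=W_{i,a_i}/W_{i,a_i-1}$.

Let $f'$ be the image of $f$ in $\bigotimes_i(U_i/W_{i,a_i-1})$. A term of $f$ survives in $f'$ exactly when its $i$th factor has level at least $a_i$ for every $i$. By maximality, these levels then equal $a_i$. Hence $0\ne f'\in\bigotimes_iV_i$.

For $v\in V_i$, define
\begin{equation}
w'_{i,J}(v)=\min\{w_{i,J}(u):u\text{ represents }v\}-\mu_{i,a_i}.
\end{equation}
Consider a basis of $U_i$ adapted to both $w_{i,J}$ and $\bar w_i$. Its vectors of level $a_i$ give a basis of $V_i$ adapted to $w'_{i,J}$, with their weights lowered by $\mu_{i,a_i}$. In these bases, $f'$ is obtained from $f$ by deleting terms. Therefore,
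\begin{equation}
\omega_J:=\Big(\bigotimes_iw'_{i,J}\Big)(f')\le\Big(\bigotimes_iw_{i,J}\Big)(f)-\Big(\bigotimes_i\bar w_i\Big)(f),
\end{equation}
and it suffices to prove $\E_J\omega_J\ge0$.

The basis can also be adapted to any given $W$ with $W_{i,a_i-1}\subseteq W\subseteq W_{i,a_i}$. For $V=W/W_{i,a_i-1}$, this shows that
\begin{equation} \label{ss}
\E_J\deg_{w'_{i,J}}V=\deg W-\deg W_{i,a_i-1}-\mu_{i,a_i}\dim V\ge0.
\end{equation}
The inequality follows from (\ref{hn}), and it is an equality for $V=V_i$.

For two weights $y,w$ on $V_i$, let $\langle y,w\rangle=\sum_ey(e)w(e)$, where the sum is over a common adapted basis. If $t_1<\cdots<t_p$ are the values of $y$ on nonzero vectors, summation by parts gives
\begin{equation}
\langle y,w\rangle=t_p\deg_wV_i-\sum_{j<p}(t_{j+1}-t_j)\deg_wV_i^{y\le t_j}.
\end{equation}
So the pairing does not depend on the basis, and (\ref{ss}) implies
\begin{equation} \label{neg}
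\E_J\langle y,w'_{i,J}\rangle\le0\quad\text{for every weight $y$ on $V_i$}.
\end{equation}

Among all tuples of weights $y_i$ on $V_i$ with $(\bigotimes_iy_i)(f')\le-1$, choose one that minimizes $N=\sum_i\langle y_i,y_i\rangle$. The minimum is attained. Indeed, for fixed bases the constraint defines a nonempty closed polyhedron of assigned values. This polyhedron depends only on which coefficients of $f'$ vanish, and there are finitely many such patterns. The constraint also forces $N>0$.

Fix $J$ and a small $\epsilon>0$. In a basis adapted to both $y_i$ and $w'_{i,J}$, assign to each basis vector $e$ the value
\begin{equation}
\frac{y_i(e)+\epsilon w'_{i,J}(e)}{1-\epsilon\omega_J}.
\end{equation}
The resulting tuple again satisfies the constraint. By minimality,
\begin{equation}
N+2\epsilon\sum_i\langle y_i,w'_{i,J}\rangle+O(\epsilon^2)\ge(1-\epsilon\omega_J)^2N.
\end{equation}
Letting $\epsilon\to0$ gives $N\omega_J\ge-\sum_i\langle y_i,w'_{i,J}\rangle$. Averaging over $J$ and using (\ref{neg}) yields $\E_J\omega_J\ge0$.
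\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $U_i$ be the span of the functions of the $i$th row that are obtained from $f$ by fixing all other rows. Then $\dim U_i\le r$ and $f\in\bigotimes_iU_i$. Reshaping $f$ across $[m]\times J$ amounts to reshaping every $U_i$ across $J$. Lemma \ref{l4} and the lower bound in Lemma \ref{l1} give
\begin{equation}
\Big(\bigotimes_i\bar w_i\Big)(f)\le s+m\log(2r)\le s+2m\log r.
\end{equation}
Hence $f$ is a linear combination of products $e_1\otimes\cdots\otimes e_m$ with $\sum_i\bar w_i(e_i)\le s+2m\log r$.

Let $K_i=\{j:(i,j)\in X\}$. By Lemma \ref{l3}, each of these products satisfies
\begin{equation}
\sum_iw_{i,K_i}(e_i)\le(48s+122m\log r)\log r.
\end{equation}
The same bound therefore holds for $(\bigotimes_iw_{i,K_i})(f)$. Reshaping $f$ across $X$ amounts to reshaping each $U_i$ across $K_i$. The upper bound in Lemma \ref{l1} adds $m\log r\le m\log^2r$, which gives Eq. (\ref{main}).
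\end{proof}

The scalar field entered only through the choice of $\epsilon$ in Lemma \ref{l1}, where a generic element of an infinite field works equally well. Rank is unchanged by field extension, so Theorem \ref{t1} holds over every field.

\section{Neural network representation}

In this section, we return to scrambled images. We use the convolutional arithmetic circuit (ConvAC) \cite{CSS16} considered in \cite{Hua17}, with $n$ a power of $2$.

The network is a complete binary tree whose leaves are the pixels. Each node outputs a vector, whose length is its number of channels. The output of a leaf depends on its pixel. Every other node applies a linear map to the entrywise product of the outputs of its children, and the root outputs a number. The pixels below a node form its support. In the standard wiring, the supports are obtained by halving the image alternately in the two directions.

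The output of the root is linear in the output of any node. So the number of channels at a node is at least the rank across its support. Conversely, if all these ranks are at most $\rho$, then $f$ has an exact hierarchical Tucker representation with $\rho$ channels \cite{SDV06, Gra10}, and hence an exact ConvAC representation with $\rho^2$ channels \cite{Hua17}.

\begin{theorem} \label{t3}
Under Assumption \ref{a1}, for every assignment of the pixels to the leaves, $f$ has an exact ConvAC representation in which the largest number of channels is
\begin{equation}
l=2^{O(n\log^2n)}.
\end{equation}
There is a $\{0,1\}$-valued function that satisfies Assumption \ref{a1} and both row conditions, and for which the smallest possible $\log l$ is $\Omega(n\log n)$ on average over all assignments.
\end{theorem}

\begin{proof}
The upper bound follows by applying Theorem \ref{t2} to each support.

For the lower bound, let $p=\lceil n/\log n\rceil\ge2$. Let $P$ consist of the pairs $\{(i,j),(i,j+1)\}$ with $j<n$ and $j\equiv i\pmod p$. These pairs are disjoint, and $|P|=\Theta(n\log n)$. A rectangle of height $h$ splits at most $2\lceil h/p\rceil=O(\log(2h))$ of them, so $f_P$ satisfies Assumption \ref{a1} by Eq. (\ref{pair}). Each row contains $O(\log n)$ pairs, and $f_P$ is a product of functions of single rows. This verifies the row conditions.

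Under a uniformly random assignment, the support of a child of the root is a uniformly random half of the pixels. It splits each pair with probability greater than $1/2$. By Eq. (\ref{pair}), the average of $\log l$ is at least $|P|/2$.
\end{proof}

Theorem \ref{t1} also limits networks with the standard wiring. A deep ConvAC of polynomial size can have rank $2^{\Omega(n^2)}$ across an interleaved partition of the image, and this has been proposed as a source of its expressive power \cite{CS17}. For a translation-invariant function, no partition has this property.

\begin{corollary}
Suppose that $f$ is invariant under cyclic shifts of the image in both directions, and that it has a ConvAC representation with the standard wiring and at most $l\ge2$ channels. Then $\rank F_X=2^{O(n\log^2l)}$ for every region $X$.
\end{corollary}

\begin{proof}
The four quadrants are supports, so the rank across the upper half of the image is at most $l^2$. By invariance, the same holds for any $n/2$ cyclically consecutive rows. Each row is the intersection of two such bands. Every function satisfies $\rank F_{A\cap B}\le\rank F_A\cdot\rank F_B$ \cite[Theorem 1]{CHLW14}, so the rank across each row is at most $l^4$. The same argument applies to columns. Now use Eq. (\ref{rc}).
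\end{proof}

\section{Tensor train format}

In this section, we show that small tensor trains in two scanning orders give a subexponential one in every order.

Given an ordering $y_1,\ldots,y_{n^2}$ of the pixels, a tensor train represents $f$ as a matrix product $M_{1,y_1}M_{2,y_2}\cdots M_{n^2,y_{n^2}}$. The smallest achievable matrix dimension equals the largest rank across an initial segment of the ordering \cite{Vid03, Ose11}.

\begin{theorem} \label{t4}
Suppose that $f$ has exact tensor train representations with matrix dimension at most $l\ge2$ in both the row-by-row and the column-by-column orderings. Then in every ordering it has one with matrix dimension
\begin{equation}
2^{O(n\log^2l)}.
\end{equation}
Dimension $2^{\Omega(n)}$ can be necessary for $l=O(1)$, and dimension $2^{\Omega(n\log n)}$ can be necessary for $l=\poly n$.
\end{theorem}

\begin{proof}
The complement of a row is the disjoint union of an initial and a final segment of the first ordering. Hence the rank across each row is at most $l^2$, and likewise for each column. Eq. (\ref{rc}) then bounds the rank across every set of pixels.

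For the lower bounds, note that an initial segment of either scanning order is a disjoint union of at most two rectangles. Thus $l=O(1)$ for the function in Theorem \ref{t2}(ii), where we take $X$ to be a checkerboard. Similarly, $l=\poly n$ for the function in the proof of Theorem \ref{t3}. In both cases, use an ordering that starts with one pixel from each pair.
\end{proof}

\section{Discussions}

Ranks of the matrices $F_X$ are a standard measure of the correlations that a network can express \cite{CS17}. For image classification, Ref. \cite{Zha17} obtained an area law, and Ref. \cite{Hua17} strengthened it to Assumption \ref{a1} on rectangles. The area law is compatible with rank $2^{\Omega(n^2)}$ on other regions, as $f_P$ shows when $P$ tiles the image by dominoes. Theorem \ref{t2} shows that Assumption \ref{a1} is not.

The closest earlier results are inequalities between the ranks of a tensor with few indices. Ref. \cite{CHLW14} proved the intersection inequality used above and conjectured that $\rank F_{A\triangle B}\le\rank F_A\cdot\rank F_B$. Ref. \cite{SCSH21} proved this conjecture, which is the case $v=v'$ of Lemma \ref{l2} with a sharp bound. Ref. \cite{Five26} treats five indices. As noted in the introduction, assembling a typical region from rectangles by such product rules cannot give an exponent below order $n^2/\log n$. Ref. \cite{Kar23} characterizes, for a fixed number of indices, when boundedness of some partition ranks implies boundedness of another. To our knowledge, Theorem \ref{t1} is the first bound on the exact rank across all subsets of an array whose exponent is linear in the side length.

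Several ingredients of the proof have precedents. The maximal-rank perturbation in Lemma \ref{l1} goes back to Flanders \cite{Fla62}, and is used in a similar way for locally linearly dependent operators \cite{BS99}. The last step of Lemma \ref{l2} concerns splitting a product of two identity matrices across the other two cuts. Power lower bounds for this problem were given in \cite{Kar23}, and sharp exponents are now known; see \cite{ZRL26} and the references therein. We needed only a crude estimate. Lemma \ref{l4} is due to \cite{FW94}, and Ref. \cite{Cor17} gives a geometric account of it. The new steps are the extraction of identity matrices from a Kronecker product of matrix spaces, the resulting Lemma \ref{l2} for arbitrary functions, and the halving argument in Lemma \ref{l3}.

Finally, we comment on what remains open. For bounded $r$, the exponent in Eq. (\ref{rc}) is optimal up to a constant factor. For $r=\poly n$, the upper and lower bounds in Theorems \ref{t3} and \ref{t4} differ by one factor of $\log n$ in the exponent. This factor is the number of halving steps in Lemma \ref{l3}. It is absent from the bound on the entropy, and we do not know whether it is needed for the exact rank.

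\end{document}
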